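\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\be}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{Does a Longer Block Always Help?\\ Monotonicity of the Minimum Coding Rate for Finite Alphabet IID Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a non-uniform independent and identically distributed source on $k$ letters and a fixed error probability $\epsilon\in(0,1)$, $\epsilon\ne 1/2$, let $R_n(\epsilon)$ be the minimum rate of fixed rate coding at block length $n$. The normal approximation of $R_n(\epsilon)$ is monotone in $n$, and so are all its finite differences. It is determined how much of this is true of $R_n(\epsilon)$ itself for large $n$. For almost every source, the differences of orders $1,\ldots,k-2$ eventually have the predicted signs, whereas for every source the difference of order $k-1$ changes sign infinitely often. Thus, for $\epsilon<1/2$, the rate of a binary source is never eventually decreasing, that of almost every ternary source is eventually decreasing but not convex, and convexity first appears with four letters. For each order, a necessary and sufficient condition on the source is established for the predicted sign to hold eventually at every $\epsilon\neq1/2$. It is expressed through simultaneous rational approximation of the log-probabilities and, at order one, of the entropy as well. As an application, the sources for which $nR_n(\epsilon)$ has an asymptotic expansion of a given order are characterized. For almost every source with $k\ge3$, Strassen's four-term expansion continues to exactly $2k-1$ terms, with remainder $O(n^{-(k-2)+\eta})$ for every $\eta>0$, and no source admits the remainder $o(n^{-(k-2)})$.
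\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X=\{X_i\}_{i=1}^\infty$ be an independent and identically distributed (IID) source with alphabet $\mathcal X=\{0,\ldots,k-1\}$, whose probability mass function $p$ is positive and not uniform. Denote its entropy by $H$ and its information variance by $\sigma^2=\Var[-\ln p(X_1)]>0$. For $\epsilon\in(0,1)$, the minimum rate of fixed rate coding, in nats per symbol, is
\[
R_n(\epsilon)\defeq\frac1n\ln\min\left\{|S|:\ S\subset\mathcal X^n,\ \Pr\{X^n\notin S\}\le\epsilon\right\}.
\]
As an application of their non-asymptotic equipartition property, Yang and Meng \cite[Theorem 10]{yang-meng} bound $R_n(\epsilon)$ from both sides. For constant $\epsilon$ their bounds give
\begin{equation}\label{eq:normal}
R_n(\epsilon)=H+\frac{\sigma z}{\sqrt n}+O\!\left(\frac{\ln n}{n}\right),\qquad z\defeq Q^{-1}(\epsilon),
\end{equation}
where $Q$ is the tail function of the standard normal density $\varphi$. They also point out that the rate can lie below the entropy when $\epsilon>1/2$, and plot the resulting tradeoff against the block length.

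Formula \eqref{eq:normal} suggests that for $\epsilon<1/2$ each additional symbol in the block lowers the rate, and lowers it by less than the previous one did. For $\epsilon>1/2$ it suggests the mirror image. However, the predicted change from $n$ to $n+1$ has order $n^{-3/2}$, far below the error term. It is also below the error term $o(1/n)$ in Strassen's refinement for non-lattice sources \cite{strassen} (see also \cite{kv,moulin,hayashi}), which reads
\begin{equation}\label{eq:strassen}
nR_n(\epsilon)=nH+\sigma z\sqrt n-\frac12\ln n+c_0+o(1),\qquad
c_0\defeq\frac{\mu_3(z^2-1)}{6\sigma^2}+\ln\frac{\varphi(z)}{\sigma},
\end{equation}
with $\mu_3$ the third central moment of $-\ln p(X_1)$. Saw-toothed curves are familiar from computations for binary sources \cite{kv} and binomial tests \cite{chernick}, but we know of no work that asks for which sources the teeth eventually disappear. This paper takes up that question. Write $\Delta x_n=x_{n+1}-x_n$.

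\begin{definition}
Let $\epsilon\ne1/2$ and $m\ge1$. The sequence $R_n(\epsilon)$ is \emph{$m$-monotone} if $(-1)^m z\,\Delta^mR_n(\epsilon)>0$ for all sufficiently large $n$. It is \emph{$m$-oscillating} if $\Delta^mR_n(\epsilon)$ is positive for infinitely many $n$ and negative for infinitely many $n$.
\end{definition}

For $\epsilon<1/2$, $1$-monotone means eventually decreasing and $2$-monotone means eventually convex. The code size is not rounded to a power of two here, so the oscillations in question come from the source itself.

We show that for every $\epsilon\neq1/2$ the rate is $(k-1)$-oscillating for every source, and $m$-monotone for all $m\le k-2$ for almost every source. Both facts follow from an exact criterion. Put $a_j=-\ln p(j)$. The source is \emph{lattice} if all $a_j-a_0$ are integer multiples of one positive number, and $h$ then denotes the largest such number, the span. Otherwise we label the letters so that $h\defeq a_1-a_0>0$. In both cases let
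\begin{equation}\label{eq:defs}
u_j\defeq\frac{a_j-a_0}{h},\qquad \beta\defeq\frac{H-a_0}{h},\qquad D(q)\defeq\max_{j}\|qu_j\|\quad(q\in\mathbb Z),
\end{equation}
where $\|\cdot\|$ is the distance to the nearest integer. The rate of a non-lattice source is $m$-monotone for every $\epsilon\ne1/2$ if and only if, as $q\to\infty$,
\[
\|q\beta\|=o\big(q^2D(q)\big)\quad\text{when } m=1,\qquad\qquad q^2D(q)^{2m-1}\to\infty\quad\text{when } m\ge2 .
\]
The rate of a lattice source is $1$-monotone if and only if $\beta$ is an integer and $e^h<1+2h$, and it is never $2$-monotone. The same analysis decides, for $\epsilon\ne1/2$, how far \eqref{eq:strassen} can be continued. Our results concern large $n$; we do not estimate the block length at which monotonicity sets in.

That Diophantine approximation governs Edgeworth expansions of discrete sums is known from Breuillard \cite{breuillard}, Bobkov \cite{bobkov}, and Dolgopyat and Fernando \cite{df}. We take from these works the idea of organizing a Fourier integral around the near-periods of the characteristic function. Two further difficulties arise here. The code size is a Legendre transform of the information spectrum, and this transform is nonlinear at the very scale of the oscillation. Moreover, the oscillation has to be detected along $n$ at one prescribed $\epsilon$, rather than in a supremum over $\epsilon$.

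Section~\ref{sec:dec} separates the minimum rate into a smooth part and an oscillating part. Sections~\ref{sec:nonlat} and \ref{sec:lat} establish the criterion for non-lattice and lattice sources, respectively. Section~\ref{sec:app} applies the results to asymptotic expansions and to the role of the alphabet size, and gives examples.

\section{Smooth and Oscillating Parts of the Minimum Rate}
\label{sec:dec}

Unless stated otherwise, the positive constants $c,C$ and the implied constants may depend on the source and on $\epsilon$. Write $R_n=R_n(\epsilon)$, $L_n=nR_n$, $d=k-2$, and $U=u_{X_1}$. Then $U$ has mean $\beta$ and standard deviation $\varsigma\defeq\sigma/h$.

List the probabilities of the words in $\mathcal X^n$ as $\pi_1\ge\pi_2\ge\cdots$. Choose $l$ and $\theta\in(0,1]$ with $\pi_1+\cdots+\pi_l+\theta\pi_{l+1}=1-\epsilon$, and put $M_n\defeq l+\theta$. The optimal code has $\lceil M_n\rceil$ words and $M_n\ge(1-\epsilon)/\pi_1$, so
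\begin{equation}\label{eq:round}
L_n=\ln M_n+O(e^{-cn}).
\end{equation}
With $\mathcal E$ an independent standard exponential random variable, define
\[
G_n(\gamma)\defeq\sum_i\min\{\pi_i,e^{-\gamma}\}=\Pr\{-\ln p(X^n)+\mathcal E>\gamma\}.
\]
For $v>0$ we have $\sum_i\min\{v\pi_i,1\}\le l+\theta+v\epsilon$, with equality at $v=1/\pi_{l+1}$. This gives the dual form of the Neyman--Pearson lemma (cf.\ \cite{elkayam}):
\begin{equation}\label{eq:dual}
M_n=\max_\gamma\ e^\gamma\,[G_n(\gamma)-\epsilon].
\end{equation}
The function being maximized is concave in $e^\gamma$.

For the rest of this section and in Section~\ref{sec:nonlat}, the source is non-lattice. Then $d\ge1$, and $D$ is even, subadditive, and positive on nonzero integers. Let $\chi(t)=\sum_jp(j)e^{ita_j}$ and $t_q=2\pi q/h$. Divide the real line into the cells $I_q=\{t_q+\tau/h:|\tau|\le\pi\}$, $q\in\mathbb Z$. On $I_q$,
\[
1-|\chi(t)|^2=\sum_{j,j'}p(j)p(j')\big[1-\cos t(a_j-a_{j'})\big]\ge c\max_j\left\|\left(q+\frac{\tau}{2\pi}\right)u_j\right\|^2 .
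\]
The largest of these distances is at least $|\tau|/2\pi$, since $u_1=1$, and at least $D(q)-C|\tau|$ (cf.\ \cite[Lemma 6.1]{bobkov}). Hence there is a $c_*>0$, depending only on the source, with
\begin{equation}\label{eq:chi}
|\chi(t)|\le e^{-8c_*(\tau^2+D(q)^2)}\qquad\text{on } I_q .
\end{equation}
The size of the oscillation will be measured by the non-increasing sequence
\[
A_n\defeq\max_{q\ge1}\ q^{-2}e^{-c_*nD(q)^2}.
\]
Let $T_n$ be a value of $q$ attaining this maximum.

\begin{lemma}\label{le:A}
\begin{enumerate}
\item[(a)] $A_n\ge cn^{-d}$, $T_n\to\infty$, and $A_n\to0$.
\item[(b)] For every $T\ge1$,
\[
\sum_{q\ge1}q^{-2}e^{-5c_*nD(q)^2}\le CA_n,\qquad
\sum_{q>T}q^{-2}e^{-5c_*nD(q)^2}\le C\left(\frac1{T^2}+\frac{\sqrt{A_n}}{T}\right).
\]
\item[(c)] If $s\ge0$ and $q^2D(q)^s\to\infty$, then $A_n=o(n^{-s/2})$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Dirichlet's theorem gives a $q\le\lceil\sqrt n\rceil^d$ with $D(q)\le n^{-1/2}$, so $A_n\ge cn^{-d}$. The term of any fixed $q$ decays exponentially. Hence $T_n\to\infty$ and $A_n\le T_n^{-2}\to0$.

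For (b), let $\mathcal B_j=\{q\ge1:j\le nD(q)^2<j+1\}$, $j\ge0$. Two distinct elements of $\mathcal B_j\cup\{0\}$ differ by an integer $r\geq 1$ with $nD(r)^2\le4(j+1)$. By the definition of $A_n$, $r\ge g_j\defeq A_n^{-1/2}e^{-2c_*(j+1)}$. The sum of $q^{-2}$ over $\mathcal B_j$ is therefore at most $2g_j^{-2}$, and its part with $q>T$ is at most $T^{-2}+(g_jT)^{-1}$. Multiply by $e^{-5c_*j}$ and sum over $j$.

Finally, $A_n\le Cn^{-s/2}/(T_n^2D(T_n)^s)$, which gives (c).
\end{IEEEproof}

\begin{theorem}[Decomposition]\label{th:dec}
Let $X$ be non-lattice and $\epsilon\in(0,1)$. There is a function $\Lambda$, analytic near $0$ and with $\Lambda(0)=c_0$, such that
\[
L_n=\bar L(n)+\rho_n,\qquad \bar L(n)\defeq nH+\sigma z\sqrt n-\frac12\ln n+\Lambda(n^{-1/2}),\qquad \rho_n=O(A_n).
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dec}]
By Fourier inversion, with a principal value at $t=0$,
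\begin{equation}\label{eq:inv}
G_n(\gamma)=\frac12+\sum_{q\in\mathbb Z}\Omega_{n,q}(\gamma),\qquad
\Omega_{n,q}(\gamma)\defeq\frac1{2\pi}\int_{I_q}\frac{e^{-it\gamma}\chi(t)^n}{it(1-it)}\,dt .
\end{equation}
The cell $I_0$ is treated as in any Edgeworth expansion \cite[Ch.~XVI]{feller}. Put $\omega=n^{-1/2}$ and $t=\nu\omega/\sigma$. For $|\nu|\le n^{1/6}$, Taylor's formula gives
\[
\frac{e^{-itnH}\chi(t)^n}{1-it}=e^{-\nu^2/2}\Big[1+\sum_{j=1}^{2k}\widetilde\Pi_j(i\nu)\omega^j\Big]+O\big(\omega^{2k+1}|\nu|e^{-\nu^2/4}\big),
\]
where the $\widetilde\Pi_j$ are real polynomials vanishing at $0$. By \eqref{eq:chi}, the rest of $I_0$ contributes less than any power of $\omega$. Inverting term by term, we get, uniformly in $v=(\gamma-nH)\omega/\sigma$,
\begin{equation}\label{eq:edge}
\frac12+\Omega_{n,0}(\gamma)=\bar G(\omega,v)+O(\omega^{2k+1}),\qquad \bar G(\omega,v)\defeq Q(v)+\varphi(v)\sum_{j=1}^{2k}\Pi_j(v)\omega^j .
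\end{equation}
Here the $\Pi_j$ are polynomials and $\Pi_1(v)=\mu_3(v^2-1)/(6\sigma^3)+1/\sigma$.

We first solve \eqref{eq:dual} with $\bar G$ in place of $G_n$. The function
\[
\Psi(\omega,x)\defeq\frac{\sigma}{\omega\varphi(z)}\left[\bar G\Big(\omega,z+\frac{\omega x}\sigma\Big)-\epsilon\right]
\]
extends analytically to $\omega=0$, and $\Psi(0,x)=1+x_0-x$ with $x_0=\mu_3(z^2-1)/(6\sigma^2)$. Thus $e^x\Psi(0,x)$ has a non-degenerate maximum at $x_0$. By the implicit function theorem, $e^x\Psi(\omega,x)$ has a critical point $x_*(\omega)$ that is analytic in $\omega$, with $x_*(0)=x_0$. Define
\begin{gather*}
\Lambda(\omega)\defeq x_*(\omega)+\ln\frac{\varphi(z)\Psi(\omega,x_*(\omega))}{\sigma},\qquad y(n)\defeq\sigma z\sqrt n+x_*(n^{-1/2}),\\
\gamma_n\defeq nH+y(n),\qquad Z_n\defeq e^{\gamma_n-\bar L(n)}=\frac{\sigma\sqrt n}{\varphi(z)}\big(1+O(n^{-1/2})\big),
\end{gather*}
and
\[
F_n(x)\defeq Z_ne^x[G_n(\gamma_n+x)-\epsilon],\qquad W_{n,q}(x)\defeq Z_n\Omega_{n,q}(\gamma_n+x),\qquad W_n\defeq\sum_{q\ne0}W_{n,q}.
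\]
Then $F_n$ is concave in $e^x$, and \eqref{eq:round} and \eqref{eq:dual} give
\begin{equation}\label{eq:rho}
\rho_n=\ln\max_xF_n(x)+O(e^{-cn}).
\end{equation}
By \eqref{eq:inv} and \eqref{eq:edge}, for $|x|\le1$,
\begin{equation}\label{eq:F}
F_n(x)=f(n^{-1/2},x)+e^xW_n(x)+O(n^{-k}),
\end{equation}
where $f(\omega,x)=e^x\Psi(\omega,x_*(\omega)+x)/\Psi(\omega,x_*(\omega))$. This function is analytic, with $f(\omega,0)=1$, $\partial_xf(\omega,0)=0$, and $f(0,x)=e^x(1-x)$. Hence
\begin{equation}\label{eq:f}
f(\omega,x)=1-\frac{x^2}2+O\big(x^2(|x|+\omega)\big),\qquad \partial_xf(\omega,x)=O(|x|).
\end{equation}
Integrating \eqref{eq:chi} over $I_q$ and using Lemma~\ref{le:A}(b), we obtain for all large $n$ and all $x$
\begin{equation}\label{eq:W}
|W_{n,q}(x)|\le Cq^{-2}e^{-8c_*nD(q)^2}\quad(q\ne0),\qquad |W_n(x)|\le C_0e^{z^2/2}A_n,
\end{equation}
where $C_0$ depends only on the source.

Since $n^{-k}=o(A_n)$ and $A_n\to0$, \eqref{eq:F}--\eqref{eq:W} show that $F_n(\pm C\sqrt{A_n})<F_n(0)$ for a large constant $C$ and all large $n$. By concavity,
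\begin{equation}\label{eq:loc}
F_n\text{ attains its maximum in }|x|\le C\sqrt{A_n}.
\end{equation}
On that interval $F_n=1+O(A_n)$, and the theorem follows from \eqref{eq:rho}.
\end{IEEEproof}

An $m$th difference of a smooth function equals its $m$th derivative at an intermediate point. With $\alpha_m\defeq\frac12\cdot\frac32\cdots\frac{2m-1}2$, Theorem~\ref{th:dec} therefore gives
\begin{equation}\label{eq:trend}
\Delta^mR_n=\big[(-1)^m\alpha_m\sigma z+o(1)\big]\,n^{-m-1/2}+\Delta^m\Big(\frac{\rho_n}n\Big).
\end{equation}

\section{Monotonicity for Non-lattice Sources}
\label{sec:nonlat}

Define the following numbers in $[0,\infty]$:
\[
\kappa_1\defeq\limsup_{q\to\infty}\frac{\|q\beta\|}{q^2D(q)},\qquad
\kappa_m\defeq\limsup_{q\to\infty}\frac1{q^2D(q)^{2m-1}}\quad(m\ge2).
\]
For an integer $T\geq1$, let $K(T)$ be the largest of $1$ and the ratios $\|r\beta\|/D(r)$, $1\le r\le T$. Then $\limsup K(T)/T^2=\kappa_1$. Write $|q|=jT+r$ with $0\le r<T$. We have $\|q\beta\|\le K(T)[jD(T)+D(r)]$ and $D(r)\le D(q)+jD(T)$, so
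\begin{equation}\label{eq:K}
\|q\beta\|\le K(T)\left[D(q)+\frac{2|q|D(T)}T\right]\qquad\text{for all }q\in\mathbb Z .
\end{equation}

\subsection{The Direct Part}

\begin{theorem}[Sufficient Condition]\label{th:direct}
Let $X$ be non-lattice and $m\ge1$. If $\kappa_m=0$, then $R_n(\epsilon)$ is $m$-monotone for every $\epsilon\ne1/2$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:direct}]
For $m\ge2$, Lemma~\ref{le:A}(c) and Theorem~\ref{th:dec} give $\rho_n/n=o(n^{-m-1/2})$, and \eqref{eq:trend} applies.

Let $m=1$. Now $\rho_n$ may be much larger than $n^{-1/2}$, but by \eqref{eq:trend} it suffices to show that
\begin{equation}\label{eq:slow}
\rho_{n+1}-\rho_n=o(n^{-1/2}).
\end{equation}
We use Khintchine's quantitative form of Kronecker's theorem \cite[Ch.~V, Theorem XVII]{cassels}, in the case of one linear form.

\begin{lemma}\label{le:kron}
There is a $g\in(0,1]$, depending only on $d$, with the following property. Let $J>1$ and $\delta>0$, and suppose that $\|q\beta\|\le g\max\{JD(q),\delta|q|\}$ for all integers $q$. Then there are integers $l_2,\ldots,l_{k-1}$ with $|l_j|\le J$ and $\|\beta-\sum_{j\ge2}l_ju_j\|\le\delta$.
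\end{lemma}

Take $T=T_n$ and $K=K(T)$. Since $T_n\to\infty$ and $\kappa_1=0$, we have $K=o(T^2)$. By \eqref{eq:K} and Lemma~\ref{le:kron}, there is an integer combination $\beta'$ of $1,u_2,\ldots,u_{k-1}$ such that
\[
|\beta-\beta'|\le CKD(T)/T,\qquad \|q\beta'\|\le CKD(q)\quad\text{for all }q.
\]
In particular $|\beta'|\le CK$, and so
\begin{equation}\label{eq:onestep}
\big|e^{-it(a_0+h\beta')}\chi(t)-1\big|\le CK\,(D(q)+|\tau|)\qquad\text{on }I_q .
\end{equation}
Write $\gamma_{n+1}=\gamma_n+a_0+h\beta'+\delta_n$, where $\delta_n=h(\beta-\beta')+y(n+1)-y(n)$. Insert \eqref{eq:onestep} into the integrals \eqref{eq:inv}. By \eqref{eq:chi}, Lemma~\ref{le:A}(b), and $Z_{n+1}/Z_n=1+O(n^{-1/2})$,
\begin{equation}\label{eq:shift}
\sup_x|W_{n+1}(x)-W_n(x+\delta_n)|\le\frac{CKA_n}{\sqrt n}\le\frac{CK}{T^2\sqrt n}=o(n^{-1/2}).
\end{equation}
Moreover,
\begin{equation}\label{eq:delta}
|\delta_n|\sqrt{A_n}\le\frac{CK}{T^2}\,D(T)e^{-c_*nD(T)^2/2}+C\sqrt{\frac{A_n}n}=o(n^{-1/2}).
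\end{equation}

If $|\delta_n|\ge\sqrt{A_n}$, then $|\rho_{n+1}-\rho_n|\le CA_n\le C|\delta_n|\sqrt{A_n}$. If $|\delta_n|<\sqrt{A_n}$, then by \eqref{eq:loc} both $F_{n+1}(x)$ and $F_n(x+\delta_n)$ attain their maxima in $|x|\le C\sqrt{A_n}$. By \eqref{eq:F}--\eqref{eq:W} and \eqref{eq:shift}, they differ there by at most $C|\delta_n|\sqrt{A_n}+o(n^{-1/2})$. In both cases \eqref{eq:slow} follows from \eqref{eq:rho} and \eqref{eq:delta}.
\end{IEEEproof}

\subsection{The Converse Part}

Assume $z\ne0$, so that $|y^{(j)}(n)|\asymp n^{1/2-j}$ for each $j\ge1$. To a positive integer $q$ we attach the block length $N\defeq\lfloor D(q)^{-2}\rfloor$, and we write $\av{\cdot}$ for the average over $N\le n<2N$.

An infinite set $\mathcal Q$ of positive integers is called \emph{dominant with constant $B$} if $D(q)\to0$ along $\mathcal Q$ and
\begin{equation}\label{eq:dom}
A_N\le Bq^{-2}\qquad(q\in\mathcal Q).
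\end{equation}
This notion does not involve $\epsilon$. By Lemma~\ref{le:A}(a), it forces $q=O(N^{d/2})$. Limits in this subsection are taken along $\mathcal Q$. A positive integer lag $\ell=\ell(q)$ is called \emph{admissible} if $\ell=o(\sqrt N)$ and
\begin{equation}\label{eq:adm}
\liminf\av{|e^{i\psi_q(n)}-1|^2}\ge1,\qquad \psi_q(n)\defeq2\pi\ell q\beta+t_q[y(n+\ell)-y(n)] .
\end{equation}
The next two lemmas supply dominant sets and admissible lags.

\begin{lemma}\label{le:select}
Let $\kappa(q)=1/(q^2D(q)^s)$ with $s>0$, or let $\kappa(q)=\|q\beta\|/(q^2D(q))$. If $\kappa\defeq\limsup_{q\to\infty}\kappa(q)>0$, then there is a dominant set along which $\liminf\kappa(q)\ge\kappa/2$.
\end{lemma}

\begin{IEEEproof}
If $\kappa<\infty$, take the large $q$ with $\kappa(q)\ge\kappa/2$. If $\kappa=\infty$, take the large $q$ with $\kappa(q)\ge\kappa(r)$ for all $r\le q$. In either case $D(q)\to0$ and $q$ is at most a fixed power of $N$. There is also a fixed $r_*$ such that, for $r_*\le r\le q$, we have $\kappa(r)\le4\kappa(q)$ for the first choice of $\kappa(\cdot)$, and $K(r)\le4\kappa(q)r^2$ for the second.

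Put $\lambda=D(r)/D(q)$. For the first choice we get $(q/r)^2\le4\lambda^s$. For the second, \eqref{eq:K} with $T=r$ gives $q^2\le4r^2+8qr\lambda$, whence $q/r\le\max\{4,11\lambda\}$. Since $ND(r)^2\ge\lambda^2/2$, the quantity $(q/r)^2e^{-c_*ND(r)^2}$ is bounded for $r_*\le r\le q$. It is at most $1$ for $r>q$, and it tends to $0$ for $r<r_*$. This proves \eqref{eq:dom}.
\end{IEEEproof}

\begin{lemma}\label{le:vdc}
Let $N\to\infty$ and $\Theta\to\infty$, with $\Theta$ at most a fixed power of $N$. Let $\psi$ be real and smooth on $[N,2N]$, with $|\psi^{(j)}|\asymp\Theta N^{-j}$ for each fixed $j\ge2$. Then $\sum_{n\in I}e^{i(\theta n+\psi(n))}=o(N)$, uniformly over real $\theta$ and intervals $I\subset[N,2N]$.
\end{lemma}

\begin{IEEEproof}
With $\lambda=\Theta N^{-j}$ and $J=2^{j-1}$, van der Corput's estimates \cite[Theorems 5.9, 5.11, 5.13]{titchmarsh} bound the sum by $O(N\lambda^{1/(2J-2)}+N^{1-2/J}\lambda^{-1/(2J-2)})$. If $\Theta\le N^{3/2}$, take $j=2$ to get $O(\Theta^{1/2}+N\Theta^{-1/2})$. Otherwise choose $j\ge3$ with $N^{-3/2}<\lambda\le N^{-1/2}$, and note that $3/(4J-4)<2/J$.
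\end{IEEEproof}

In particular, for every dominant set the lag
\begin{equation}\label{eq:lag}
\ell=\big\lceil\sqrt N\,q^{-4/5}\big\rceil
\end{equation}
is admissible. Indeed, Lemma~\ref{le:vdc} with $\Theta=q\ell/\sqrt N\ge q^{1/5}$ gives $\av{e^{i\psi_q(n)}}\to0$.

We can now show that the oscillation survives the maximization in \eqref{eq:dual}, at every single $\epsilon\ne1/2$.

\begin{theorem}[Persistence of the Oscillation]\label{th:persist}
Let $X$ be non-lattice and $\epsilon\ne1/2$. Let $\mathcal Q$ be dominant with constant $B$, let $\ell$ be admissible, and let $b\ge C_0e^{z^2/2}B$. Then $q^2|\rho_n|\le b+o(1)$ uniformly for $N\le n\le3N$, and
\[
\liminf\ q^2\av{|\rho_{n+\ell}-\rho_n|}\ge\eta_0,
\]
where $\eta_0>0$ depends only on the source and on $b$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:persist}]
We magnify $F_n$ and $F_{n+\ell}$ near their maxima and pick $n$ at random. The limit is a stationary pair of random functions that do not coincide, and stationarity prevents the two maxima from coinciding.

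\emph{Step 1: Magnification.} For $N\le n\le3N$ and $v>-q$, put
\[
w_n(v)\defeq q^2\big[F_n(\ln(1+v/q))-1\big]+v^2/2 .
\]
Then $w_n(v)-v^2/2$ is concave. Since $q^2N^{-k}\to0$, \eqref{eq:F}--\eqref{eq:W} and \eqref{eq:dom} give, uniformly in $n$ and for bounded $v$,
\begin{equation}\label{eq:w}
w_n(v)=q^2W_n(\ln(1+v/q))+o(1),\qquad |w_n(v)|\le b+o(1).
\end{equation}
By concavity and \eqref{eq:rho},
\begin{equation}\label{eq:rhow}
q^2\rho_n=\max_{|v|\le3\sqrt b}\big[w_n(v)-v^2/2\big]+o(1).
\end{equation}
This proves the first assertion.

Let $\mathcal C$ be the set of functions $w:\mathbb R\to[-b,b]$ for which $w(v)-v^2/2$ is concave, with the topology of locally uniform convergence. Locally uniformly bounded concave functions are locally uniformly Lipschitz, so $\mathcal C$ is compact. For the same reason, when $n$ is uniform on $[N,2N)$, the laws of $(w_n,w_{n+\ell})$ are tight on every bounded interval. Pass to any subsequence along which they converge to the law of a pair $(w,\tilde w)\in\mathcal C^2$.

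\emph{Step 2: Reduction to finitely many cells.} Fix $Y\ge1$ and let
\[
\mathcal R\defeq\{r\in\mathbb Z\setminus\{0\}:\ |r|\le Yq,\ ND(r)^2\le Y\}.
\]
This set is symmetric and contains $q$. By \eqref{eq:W}, \eqref{eq:dom}, and Lemma~\ref{le:A}(b), the nonzero $r\notin\mathcal R$ contribute at most $C(e^{-3c_*Y}+Y^{-1})$ to $q^2W_n$, with $C$ independent of $Y$.

By \eqref{eq:dom}, a nonzero integer $r$ with $ND(r)^2=O(1)$ satisfies $|r|\ge cq$. Consequently, for fixed $Y$, the set $\mathcal R$ has bounded size, and every nonzero sum of a bounded number of its elements has absolute value $\asymp q$.

\emph{Step 3: The contribution of one cell.} For $r\in\mathcal R$, let $V_r$ be $2\pi$ times the difference between $rU$ and its nearest integer. Thus $|V_r|\le2\pi D(r)=O(N^{-1/2})$. Put
\[
\theta_r=2\pi r\beta-\be V_r,\qquad \lambda_r=\operatorname{Cov}(V_r,U)/\varsigma^2,\qquad \Gamma_r=\Var(V_r-\lambda_rU)\le4\pi^2D(r)^2 .
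\]
On $I_r$ we have $\chi(t)=e^{ita_0}\,\be e^{i(V_r+\tau U)}$. For $\tau=\nu/\sqrt n$ with $\nu$ bounded, and $|x|\le1$, it follows that
\[
e^{-it(\gamma_n+x)}\chi(t)^n=\exp\Big\{-i\big[n\theta_r+t_r(y(n)+x)+\nu\varsigma z\big]-\frac{n\Gamma_r}2-\frac{\varsigma^2(\nu+\sqrt n\lambda_r)^2}2+o(1)\Big\}.
\]
By \eqref{eq:chi}, the left side is bounded by $e^{-8c_*\nu^2}$ on all of $I_r$. Also $it(1-it)=t_r^2(1+o(1))$ there. Evaluating the Gaussian integral in $\nu$, we find
\[
W_{n,r}(x)=t_r^{-2}\Big[g_r(n)e^{-i[n\theta_r+t_r(y(n)+x)]}+o(1)\Big],\qquad g_r(n)\defeq e^{-n\Gamma_r/2+i\sqrt n\lambda_r\varsigma z}.
\]
Here $|g_r|\le1$ and $g_r'=O(1/N)$ on $[N,3N]$, and $|g_q|^2\ge e^{-8\pi^2}$ on $[N,2N]$. Together with \eqref{eq:w} and Step 2, this yields for bounded $v$
\begin{equation}\label{eq:trig}
w_n(v)=\sum_{r\in\mathcal R}\zeta_r(n)e^{-it_rv/q}+O(1/Y)+o(1),\qquad \zeta_r(n)\defeq\frac{q^2}{t_r^2}\,g_r(n)e^{-i[n\theta_r+t_ry(n)]}.
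\end{equation}
The constant in $O(1/Y)$ does not depend on $Y$, and $\zeta_{-r}=\overline{\zeta_r}$.

\emph{Step 4: Properties of the limit.} Fix $J$, and let $r_1,\ldots,r_J\in\mathcal R$ and $\ell_1,\ldots,\ell_J\in\{0,\ell\}$. We claim that
\begin{equation}\label{eq:orth}
\av{\zeta_{r_1}(n+\ell_1)\cdots\zeta_{r_J}(n+\ell_J)}=o(1)\qquad\text{if } r\defeq r_1+\cdots+r_J\ne0 .
\end{equation}
The $j$th derivative of $t_{r_1}y(n+\ell_1)+\cdots+t_{r_J}y(n+\ell_J)$ is $t_ry^{(j)}(n)+O(q\ell N^{-1/2-j})$, and $|r|\asymp q$ by Step 2. So Lemma~\ref{le:vdc} applies with $\Theta=q\sqrt N$. The product of the factors $g_{r_1},\ldots,g_{r_J}$ has bounded variation and is removed by partial summation. This proves \eqref{eq:orth}.

Now use \eqref{eq:trig} to expand any mixed moment of finitely many values of $w_n$ and $w_{n+\ell}$. By \eqref{eq:w}, the error is $O(1/Y)+o(1)$. By \eqref{eq:orth}, only the terms with $r_1+\cdots+r_J=0$ survive, and these are unchanged when all arguments $v$ are shifted by the same amount. Let $q\to\infty$ and then $Y\to\infty$. Bounded random vectors are determined by their moments, so the law of $(w,\tilde w)$ is invariant under simultaneous shifts.

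Next, \eqref{eq:orth} gives
\[
\av{\Big|\sum_{r\in\mathcal R}[\zeta_r(n+\ell)-\zeta_r(n)]\Big|^2}=\sum_{r\in\mathcal R}\av{|\zeta_r(n+\ell)-\zeta_r(n)|^2}+o(1).
\]
Since $\ell=o(\sqrt N)$, we have $\ell\,\be V_q\to0$, and hence $\zeta_q(n+\ell)=\zeta_q(n)e^{-i\psi_q(n)}+o(1)$. Keep only the term $r=q$, use \eqref{eq:adm}, and let $Y\to\infty$. We obtain
\begin{equation}\label{eq:gap}
\be\,[w(0)-\tilde w(0)]^2\ge(h/2\pi)^4e^{-8\pi^2}.
\end{equation}

\emph{Step 5: Undoing the maximization.} For $w\in\mathcal C$ define
\[
\mathcal Tw(v_0)\defeq\max_v\big[w(v)-(v-v_0)^2/2\big].
\]
The maximum is attained within distance $2\sqrt b$ of $v_0$. Thus $\mathcal Tw$ is a continuous function that depends continuously on $w$, and $\mathcal T$ commutes with shifts. Furthermore, $\mathcal Tw(v_0)+v_0^2/2$ is the convex conjugate of the finite convex function $v^2/2-w(v)$. Hence $\mathcal T$ is injective.

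Let $\mathcal P$ be the set of shift-invariant laws on $\mathcal C^2$ that satisfy \eqref{eq:gap}. It is weakly compact and depends only on $h$ and $b$. Suppose that the continuous functional $\be|\mathcal Tw(0)-\mathcal T\tilde w(0)|$ vanished at some law in $\mathcal P$. By shift invariance, $\mathcal Tw$ and $\mathcal T\tilde w$ would almost surely agree at all rational points, and so everywhere. Then $w=\tilde w$ almost surely, contrary to \eqref{eq:gap}. The functional therefore has a positive minimum $\eta_0$ on $\mathcal P$.

By \eqref{eq:rhow}, $q^2\av{|\rho_{n+\ell}-\rho_n|}$ converges along our subsequence to a value of this functional on $\mathcal P$. Every subsequence has such a further subsequence, and the theorem follows.
\end{IEEEproof}

\begin{theorem}[Necessary Condition]\label{th:converse}
Let $X$ be non-lattice and $m\ge1$.
\begin{enumerate}
\item[(a)] If $\kappa_m=\infty$, then $R_n(\epsilon)$ is $m$-oscillating for every $\epsilon\ne1/2$.
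\item[(b)] If $0<\kappa_m<\infty$, then $R_n(\epsilon)$ is $m$-oscillating for every $\epsilon\ne1/2$ in some neighborhood of $1/2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:converse}]
Let $\kappa(q)$ be the ratio in the definition of $\kappa_m$, and take $\mathcal Q$ and $B$ from Lemma~\ref{le:select}. We first choose an admissible lag such that
\begin{equation}\label{eq:budget}
\limsup\ q^2\ell^mN^{1/2-m}\le2/\kappa_m .
\end{equation}

For $m\ge2$, use \eqref{eq:lag}. When $\ell=1$, the quantity in \eqref{eq:budget} is $(1+o(1))/\kappa(q)$. When $\ell>1$, we have $q<N^{5/8}$, and the quantity is at most $2^mq^{2-4m/5}N^{(1-m)/2}\le2^mq^{2/5}N^{-1/2}\le2^mN^{-1/4}$.

For $m=1$, take $\ell=\lceil1/(4\|q\beta\|)\rceil$, so that $1/4\le\ell\|q\beta\|\le1/2$. Then $q^2\ell/\sqrt N\le(1+o(1))/(2\kappa(q))$, which gives \eqref{eq:budget} and $q\ell/\sqrt N\to0$. Hence $\psi_q(n)=\pm2\pi\ell\|q\beta\|+o(1)$ modulo $2\pi$, and $\ell$ is admissible.

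Suppose that $R_n$ is not $m$-oscillating. Then, for one choice of sign, $\pm\Delta^mR_n\ge0$ for all large $n$. With this sign put $x_n=\pm Nq^2\rho_n/n$. Theorem~\ref{th:persist} shows that $|x_n|\le b+1$ on $[N,3N]$ for large $q$, and that
\begin{equation}\label{eq:moves}
\liminf\av{|x_{n+\ell}-x_n|}\ge\eta_0/2 .
\end{equation}
Let $\Delta_\ell x_n=x_{n+\ell}-x_n$. The difference $\Delta_\ell^mx_n$ is a sum of $\ell^m$ terms $\Delta^mx_{n'}$ with $n'\ge n$. So \eqref{eq:trend} gives, for large $q$ and all $n\ge N$,
\[
\Delta_\ell^mx_n\ge-\vartheta,\qquad \vartheta\defeq2\alpha_m\sigma|z|\,q^2\ell^mN^{1/2-m}.
\]

We claim that there is a $\vartheta_0>0$, depending only on $m$, $b$, and $\eta_0$, such that $\vartheta\le\vartheta_0$ implies $\av{|\Delta_\ell x_n|}\le\eta_0/4+o(1)$. For $m=1$, we have $|\Delta_\ell x_n|\le\Delta_\ell x_n+2\vartheta$, and $\av{\Delta_\ell x_n}=O(\ell/N)$ by telescoping. Thus $\vartheta_0=\eta_0/8$ works.

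For $m\ge2$, a bounded sequence on $\mathbb Z$ with nonnegative $m$th differences is constant. Indeed, its $(m-2)$th difference is bounded and convex, hence constant, so the sequence is a bounded polynomial. By compactness, there are $J$ and $\vartheta_0$ with the following property: any sequence $(v_j)_{|j|\le J}$ bounded by $b+1$, whose $m$th differences are at least $-\vartheta_0$, satisfies $|v_1-v_0|\le\eta_0/4$. This applies to $v_j=x_{n+j\ell}$ for all but $o(N)$ values of $n\in[N,2N)$, which proves the claim.

Comparing the claim with \eqref{eq:moves} and \eqref{eq:budget}, we conclude that
\[
\vartheta_0\le4\alpha_m\sigma|z|/\kappa_m .
\]
This is impossible if $\kappa_m=\infty$, which proves (a). For (b), the choice $b=C_0e^{1/2}B$ serves all $|z|\le1$, and hence so does a single $\vartheta_0$. The last inequality then fails for all sufficiently small $|z|>0$.
\end{IEEEproof}

\begin{remark}
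Theorems~\ref{th:direct} and \ref{th:converse} show that the rate of a non-lattice source is $m$-monotone for every $\epsilon\ne1/2$ if and only if $\kappa_m=0$. In the borderline case $0<\kappa_m<\infty$, we do not determine the exact set of $\epsilon$ at which it oscillates.
\end{remark}

\section{Monotonicity for Lattice Sources}
\label{sec:lat}

Let $X$ now be lattice with span $h$, so that $U$ is integer valued with span $1$. Then $\beta$ is an integer exactly when the entropy lies on the same lattice as the values $-\ln p(j)$. It is known that the constant term in \eqref{eq:strassen} needs a correction in the lattice case \cite{strassen,moulin}. We derive it in \eqref{eq:latexp} in the form we need, and then compute the increment of $L_n$ to one further order.

\begin{theorem}[Lattice Sources]\label{th:lat}
Let $X$ be non-uniform and lattice with span $h$, and let $\epsilon\ne1/2$.
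\begin{enumerate}
\item[(a)] If $\beta\in\mathbb Z$ and $e^h<1+2h$, that is, $h<1.2564\ldots$, then $R_n(\epsilon)$ is $1$-monotone. In all other cases it is $1$-oscillating.
\item[(b)] $R_n(\epsilon)$ is $m$-oscillating for every $m\ge2$.
\item[(c)] The sequence $L_n-nH-\sigma z\sqrt n+\frac12\ln n$ does not converge.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lat}]
Let $P_n$ be the probability mass function of a sum of $n$ independent copies of $U$. Put $\Phi_n(\xi)=\int_{-\infty}^\xi P_n(\lceil v\rceil)\,dv$, and let $\xi_n$ solve $\Phi_n(\xi_n)=1-\epsilon$. There are $P_n(l)e^{na_0+hl}$ words of probability $e^{-na_0-hl}$, so
\begin{equation}\label{eq:latM}
M_n=e^{na_0}\int_{-\infty}^{\xi_n}e^{h\lceil v\rceil}P_n(\lceil v\rceil)\,dv .
\end{equation}
We use two classical facts. First, the interpolated distribution function $\Phi_n$ has a one-term Edgeworth expansion with error $o(n^{-1/2})$ \cite[Sec.~XVI.4, Theorem 2]{feller}. Hence, for a constant $\xi_*$,
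\begin{equation}\label{eq:xi}
\xi_n=n\beta+\varsigma z\sqrt n+\xi_*+o(1).
\end{equation}
Second \cite[Ch.~VII, Theorem 13]{petrov}, there is a polynomial $\Pi$ such that, uniformly in $l$,
\begin{equation}\label{eq:llt}
P_n(l)=\frac{\varphi(x)}{\varsigma\sqrt n}\Big(1+\frac{\Pi(x)}{\sqrt n}\Big)+O(n^{-3/2}),\qquad x=\frac{l-n\beta}{\varsigma\sqrt n}.
\end{equation}
In particular,
\begin{equation}\label{eq:flat}
P_n(\lceil v\rceil)=\frac{\varphi(z)}{\varsigma\sqrt n}+O\Big(\frac{1+|v-\xi_n|}n\Big).
\end{equation}
Let $I(\xi)=\int_{-\infty}^\xi e^{h\lceil v\rceil}dv$. Up to an additive constant, $\ln I(\xi)=h\xi+\Upsilon(\xi)$, where
\[
\Upsilon(\xi)\defeq\ln\big(1+(e^h-1)\{\xi\}\big)-h\{\xi\}
\]
and $\{\xi\}$ is the fractional part. The function $\Upsilon$ is continuous and $1$-periodic, zero at the integers and positive elsewhere. From \eqref{eq:round} and \eqref{eq:latM}--\eqref{eq:flat},
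\begin{equation}\label{eq:latexp}
L_n=nH+\sigma z\sqrt n-\tfrac12\ln n+\text{const}+\Upsilon(\xi_n)+o(1).
\end{equation}
By \eqref{eq:xi}, Lemma~\ref{le:vdc}, and Weyl's criterion, $\xi_n$ is equidistributed modulo $1$. This proves (c). For the other parts we use
\begin{equation}\label{eq:dR}
(n+1)\Delta R_n=L_{n+1}-L_n-R_n .
\end{equation}

\emph{Case 1: $\beta\notin\mathbb Z$.} The right side of \eqref{eq:dR} equals $\Upsilon(\xi_n+\beta)-\Upsilon(\xi_n)+o(1)$. For large $n$ it is positive when $\xi_n$ is close to $0$ modulo $1$, and negative when $\xi_n$ is close to $-\beta$. Thus $R_n$ is $1$-oscillating.

\emph{Case 2: $\beta\in\mathbb Z$.} We have $\Phi_{n+1}(\xi_n+\beta)=\be\,\Phi_n(\xi_n+\beta-U)$, where $\beta-U$ is a bounded integer variable with mean $0$ and variance $\varsigma^2$. By \eqref{eq:llt}, the second differences of $j\mapsto\Phi_n(\xi_n+j)$ equal $-z\varphi(z)/(\varsigma^2n)+O(n^{-3/2})$ for bounded integers $j$. Therefore
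\[
\Phi_{n+1}(\xi_n+\beta)=1-\epsilon-\frac{z\varphi(z)}{2n}+O(n^{-3/2}).
\]
The slope of $\Phi_{n+1}$ is given by \eqref{eq:flat}, so
\begin{equation}\label{eq:step}
\delta_n\defeq\xi_{n+1}-\beta-\xi_n=\frac{\varsigma z}{2\sqrt n}+O(1/n).
\end{equation}
Also $P_{n+1}(l+\beta)=P_n(l)+O(n^{-3/2})$ uniformly in $l$, by \eqref{eq:llt}. Write \eqref{eq:latM} for $n+1$, shift the variable by the integer $\beta$, and use \eqref{eq:flat}. This gives
\[
e^{-H}\frac{M_{n+1}}{M_n}=\frac{I(\xi_n+\delta_n)}{I(\xi_n)}+O(1/n).
\]
Thus $L_{n+1}-L_n=H+\lambda_n\delta_n+O(1/n)$, where $\lambda_n$ is the mean value between $\xi_n$ and $\xi_n+\delta_n$ of
\[
\frac{I'(\xi)}{I(\xi)}=\frac{e^h-1}{1+(e^h-1)\{\xi\}}\in[1-e^{-h},\,e^h-1].
\]
Substituting into \eqref{eq:dR}, we arrive at
\begin{equation}\label{eq:latdiff}
n^{3/2}\Delta R_n=\sigma z\Big(\frac{\lambda_n}{2h}-1\Big)+o(1).
\end{equation}
By \eqref{eq:step}, $\xi_n$ goes around the circle $\mathbb R/\mathbb Z$ in steps of order $n^{-1/2}$. So in every interval of block lengths $[n,n+C\sqrt n]$, the sequence $\lambda_n$ comes within $o(1)$ of both $1-e^{-h}$ and $e^h-1$. It follows from \eqref{eq:latdiff} that $\Delta R_n$ both rises and falls infinitely often, that is, $R_n$ is $2$-oscillating. Since $1-e^{-h}<2h$, it also follows that $R_n$ is $1$-monotone if $e^h-1<2h$ and $1$-oscillating if $e^h-1>2h$.

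The equality $e^h-1=2h$ cannot occur in this case. The relation $\sum_j(u_j-\beta)e^{-hu_j}=0$ is a nontrivial Laurent polynomial equation for $e^h$ with integer coefficients, so $e^h$ is algebraic. Equality would make $h\ne0$ algebraic too, contrary to the Hermite--Lindemann theorem. This proves (a).

Finally, if $\Delta^{m+1}R_n$ eventually keeps one sign, then $\Delta^mR_n$ is eventually monotone with limit $0$, and so keeps one sign as well. Hence an $m$-oscillating rate is $(m+1)$-oscillating, and (b) follows in both cases.
\end{IEEEproof}

\section{Application to Asymptotic Expansions and Alphabet Size}
\label{sec:app}

The oscillation that breaks monotonicity also ends the asymptotic series that begins with \eqref{eq:strassen}.

\begin{definition}
For real $s\ge0$, the rate has an \emph{expansion of order $s$} at $\epsilon$ if there are real constants $c_j'$ such that
\[
nR_n(\epsilon)=nH+\sigma z\sqrt n-\frac12\ln n+\sum_{0\le j\le s}c_j'\,n^{-j/2}+o(n^{-s/2}).
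\]
\end{definition}

\begin{theorem}[Length of the Expansion]\label{th:exp}
Let $X$ be non-uniform, $\epsilon\ne1/2$, and $s\ge0$. The rate has an expansion of order $s$ at $\epsilon$ if and only if $X$ is non-lattice and $q^2D(q)^s\to\infty$ as $q\to\infty$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exp}]
Sufficiency follows from Theorem~\ref{th:dec} and Lemma~\ref{le:A}(c), with the Taylor coefficients of $\Lambda$ as constants. Lattice sources are excluded by Theorem~\ref{th:lat}(c).

Suppose that $X$ is non-lattice and that $q^2D(q)^s$ does not tend to infinity, so that $s>0$. Lemma~\ref{le:select} gives a dominant set along which $N^{-s/2}=O(q^{-2})$. Take the lag \eqref{eq:lag}. An expansion of order $s$ would give $\rho_n=P(n)+o(n^{-s/2})$, where $P$ is a fixed polynomial in $n^{-1/2}$. By Theorem~\ref{th:persist}, $P(n)=O(q^{-2})$ on $[N,3N]$. Since $\ell=o(N)$, we have $P(n+\ell)=P(n)(1+o(1))$. Hence $\rho_{n+\ell}-\rho_n=o(q^{-2})$ uniformly on $[N,2N)$, which contradicts Theorem~\ref{th:persist}.
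\end{IEEEproof}

\begin{theorem}[Role of the Alphabet Size]\label{th:k}
The following hold simultaneously for all $\epsilon\ne1/2$.
\begin{enumerate}
\item[(a)] For every non-uniform source on $k\ge2$ letters, $R_n(\epsilon)$ is $m$-oscillating for all $m\ge k-1$ and has no expansion of order $2k-4$.
\item[(b)] For Lebesgue almost every source on $k\ge3$ letters, $R_n(\epsilon)$ is $m$-monotone for all $m\le k-2$ and has an expansion of every order $s<2k-4$.
\item[(c)] For each $k\ge3$, the sources for which $R_n(\epsilon)$ is $1$-oscillating contain a dense $G_\delta$ subset of the probability simplex.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:k}]
A binary source is lattice, and its $\beta$ lies strictly between two consecutive integers. So Theorem~\ref{th:lat} gives (a) for $k=2$, as well as for all lattice sources with $k\ge3$. For a non-lattice source, Dirichlet's theorem gives $q^2D(q)^{2d}\le1$ for infinitely many $q$. Hence $\kappa_m=\infty$ for $m\ge d+1$, and Theorems~\ref{th:converse} and \ref{th:exp} complete the proof of (a).

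For (b) and (c), we may disregard the sources with $p(0)=p(1)$ and assume by symmetry that $p(0)>p(1)$. These sources are parametrized diffeomorphically by $(h,u_2,\ldots,u_{k-1})\in(0,\infty)\times\mathbb R^d$ through $p(j)\propto e^{-hu_j}$, with $u_0=0$ and $u_1=1$. By the Borel--Cantelli lemma, almost every $(u_2,\ldots,u_{k-1})$ satisfies $D(q)\ge q^{-1/d-\eta}$ for every $\eta>0$ and all large $q$. Such a source is non-lattice, $q^2D(q)^s\to\infty$ for $s<2d$, and $\kappa_m=0$ for $m\le d$. Now (b) follows from Theorems~\ref{th:direct} and \ref{th:exp}.

In the same coordinates, let $\mathcal O_J$ be the open set on which $\|q\beta\|>Jq^2D(q)$ for some $q>J$. It contains all points with rational $u_j$ and irrational $\beta$. These are dense, because $\beta$ is continuous and strictly decreasing in $h$. The points of $\bigcap_{J\geq1}\mathcal O_J$ with irrational $u_2$ thus form a dense $G_\delta$ set on which $\kappa_1=\infty$. Theorem~\ref{th:converse}(a) gives (c).
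\end{IEEEproof}

For almost every source with $k\ge3$, the expansion therefore consists of the three growing terms and the terms in $n^{-j/2}$ with $0\le j\le2k-5$. This makes $2k-1$ terms, with remainder $O(n^{-(k-2)+\eta})$ for every $\eta>0$. In the examples below, $\epsilon<1/2$.

{\em Example 1 (Dyadic Sources)}: The sources $(\frac12,\frac14,\frac14)$ and $(\frac12,\frac14,\frac1{16},\frac1{16},\frac1{16},\frac1{16})$ both have a span of one bit, and $e^h=2<1+2\ln2$. The first has entropy $1.5$ bits, so adding a symbol to the block raises its minimum rate infinitely often. The second has entropy exactly $2$ bits, so its minimum rate is eventually strictly decreasing.

{\em Example 2 (Ternary Sources)}: For $p\propto(1,e^{-1},e^{-\sqrt2})$ we have $D(q)\ge c/q$. The rate is eventually decreasing but not eventually convex, and \eqref{eq:strassen} has a fifth term but no sixth.

Next let $p\propto(1,(u-1)^{-1/u},(u-1)^{-1})$ with $u>2$ irrational. Then $u_2=u$ and $\beta=1$, that is, the middle letter has probability exactly $e^{-H}$. Hence $\kappa_1=0$, and the rate is eventually decreasing for every such $u$. If $u$ is a Liouville number, the rate nevertheless has no expansion of any positive order. So the entropy cannot be dropped from the criterion for $m=1$.

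{\em Example 3 (Rational Probabilities)}: Let $p(j)\propto1/(M+j)$, $0\le j<k$, where $k\geq4$ and $M$ is an integer that is sufficiently large in terms of $k$. Known linear independence measures for logarithms near $1$ \cite{chudnovsky} state that, for each $\eta>0$ and each large enough $M$, there is a $c>0$ with
\[
\Big|\sum_{j=1}^{k-1}l_j\ln\Big(1+\frac jM\Big)\Big|\ge c\,\big(\max_j|l_j|\big)^{-(k-1)-\eta}
\]
for all nonzero integer vectors $(l_j)$. Given $q$, let $b_j$ be the integer nearest to $qu_j$. The pigeonhole principle gives a nonzero integer vector with $\sum_{j\ge1}l_jb_j=0$ and $\max_j|l_j|\le Cq^{1/d}$. Then $|\sum_j l_ju_j|\le Cq^{1/d-1}D(q)$, and hence $D(q)\ge cq^{-(2+\eta)/d}$. With $\eta=1/d$ this gives $q^2D(q)^{d-1}\to\infty$. By Theorem~\ref{th:direct}, the rate is $m$-monotone whenever $k\ge2m+2$.

\begin{remark}
The closest earlier results on the remainder concern distribution functions. Bobkov \cite{bobkov} relates the Kolmogorov error of the Edgeworth approximation to Diophantine type, up to logarithmic factors. Dolgopyat and Fernando \cite{df} show that for sums of variables with $k$ atoms this error is typically of order $n^{-(k-1)/2}$. That corresponds to an uncertainty of order $n^{-(k-2)/2}$ in the quantiles of $-\ln p(X^n)$, through which \cite{yang-meng} bounds the code size. Theorem~\ref{th:k} shows that for almost every source the logarithm of the optimal code size is smooth to twice this order. The gain comes from the factor $1/(1-it)$ in \eqref{eq:inv}, and it is why three letters already suffice for monotonicity.
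\end{remark}

\begin{remark}
In \cite[Eq.~(51)]{hayashi}, the four-term expansion is stated with remainder $O(n^{-1/2})$. That would be an expansion of every order $s<1$. By Theorem~\ref{th:exp}, such a remainder requires an arithmetic hypothesis on the source; it fails, for instance, for the Liouville sources of Example 2.
\end{remark}

\end{document}
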